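# DOMAIN GENERALIZATION WITHOUT CLASS OR DOMAIN LABELS: GENERIC IDENTIFIABILITY OF THE TWO-LEVEL MODEL FROM UNLABELED PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for domain generalization usually require the class and the domain of every training example. We show that in the two-level content–style model, both can be dropped. The learner sees only pairs of unlabeled observations drawn independently from a common hidden domain.

Suppose there are $K\ge2$ classes and $n\ge2$ conditionally independent Gaussian style factors, the class posterior given the content has a density, and the mixing is noiseless, injective and measurable. With at least $n+K+1$ hidden domains, and for almost all class proportions and style parameters, the pair distribution determines the domains, the classes, each style factor and the optimal invariant predictor, up to relabeling and componentwise reparametrization. Uniqueness holds among all models with smooth positive factorized style densities and no larger value of $n+K$.

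Under these assumptions the bound cannot be lowered, even if domains are observed. We extend identifiability to nondegenerate exponential families and give a consistent label-free estimator. The main tool is Ax's method from functional transcendence.

## 1 INTRODUCTION

Domain generalization (DG) asks for a classifier that stays accurate when spurious features change their relation to the label. The paper *Domain Generalization via Content Factors Isolation*, cited below as CFI, models observations as nonlinear mixtures of content and style. The content law depends on the class, and the style law depends on both class and domain. Its identifiability theorem compares observations of one known class across several known domains.

How much of this supervision is necessary? Without class labels, content and style are dependent within each domain, as are the individual style factors. The log-density no longer splits into a sum, so the usual arguments of nonlinear independent component analysis (ICA) fail. Without domain labels, even the distributions to be compared are unknown.

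We prove that, generically and with enough domains, it suffices to know that two observations came from the same source. They need not share a class, a content or a style. The information comes from a distinctive feature of CFI's model: each class changes its style in its own way.

The argument is geometric. The vector of domain likelihoods at an observation lies on a union of simplices, one for each style value. We show three things:

1. Near a typical point, every straight line in this union stays within one simplex. This identifies the style.
2. Only the vertices factor across style coordinates. This identifies the classes.
3. They factor in only one linear coordinate system. This identifies the domains.

**Contributions.**

- *Identifiability without labels.* Under the assumptions of Theorem 1, and for almost every parameter, the linear span of the unlabeled domain laws determines the domains, classes, style factors and invariant predictor. Pairs reveal this span.
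- *An exact requirement.* With Gaussian style, suitable Gaussian content and measurable mixing, $n+K$ domains fail for almost every style parameter (Theorem 2).
- *A consistent method.* When the content posterior has a density and a compact parameter set is known, approximate minimizers of a contrastive loss can be converted into consistent invariant predictors (Theorem 3).

## 2 PROBLEM FORMULATION

**Formal setup.** There are $M$ domains and $K$ classes. Let $P_e$ be the law of an unlabeled observation $x$ from domain $e$, on a standard Borel space $\mathcal X$. Training data are independent pairs with law
$$P_{\rm pair}=\sum_{e=1}^M\rho_e\,P_e\otimes P_e, \tag{1}$$
where the weights $\rho_e>0$ are unknown. Neither $e$ nor the class $y$ is recorded. Write $\bar P=\sum_e\rho_eP_e$.

**Worst-case risk.** Fix test class proportions $\pi^T$. A test domain keeps the content laws and the mixing function, but may give each class any style density. We seek the smallest worst-case error over these domains. Classes can only be learned up to their names.

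## 3 THE DATA GENERATION MODEL

### 3.1 MODEL DEFINITION

In CFI, independent high-level variables are transformed into content $c$ and style $s$. Only the resulting laws matter here.

**Latent variables.** In domain $e$, class $y$ has probability $\pi_{ey}>0$. Given $(e,y)$, the variables $c,s_1,\dots,s_n$ are independent. The content has a law $P^c_y$ on a standard Borel space. Each $s_i$ has a smooth positive density $q_{eyi}$ on $\mathbb R$. Throughout, smooth means $C^\infty$.

**Observations.** We observe $x=g(c,s)$, where $g$ is injective, measurable and common to all domains.

### 3.2 PROBABILISTIC FORMULATION

Put $P^c=\sum_yP_y^c$ and define
$$u_y(c)=\frac{dP_y^c}{dP^c}(c),\qquad Q_{ey}(s)=\pi_{ey}\prod_{i=1}^nq_{eyi}(s_i).$$
The vector $u$ lies in the probability simplex $\Delta$. We call it the *content posterior*, since it is the class posterior given $c$ under a uniform prior. Let $\mu$ be the image of $P^c$ under $u$, so that $\int u_y\,d\mu=1$.

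By injectivity, $s$ and $u$ are measurable functions of $x$. With $m=g_*(P^c\otimes\mathrm{Leb})$,
$$dP_e=(Q(s)u)_e\,dm,\qquad (s,u)_*m=\mathrm{Leb}\otimes\mu. \tag{2}$$
The joint law of $(x,y)$ in domain $e$ is $Q_{ey}(s)u_y\,dm$.

**Proposition 1.** *(a) $P_{\rm pair}$ determines $\operatorname{span}\{P_e\}$. (b) The classifier $\arg\max_y\pi^T_yu_y$ has the same error in every test domain and minimizes the worst-case error.*

*Proof.* (a) The measures $P_{\rm pair}(\cdot\times A)$ lie in the span. If a bounded function $t$ integrates to zero against all of them, then $\sum_e\rho_e(\int t\,dP_e)^2=0$, so it integrates to zero against every $P_e$. These measures therefore generate the span.

(b) The classifier depends only on $c$. It is Bayes optimal in any test domain whose style is independent of the class. ∎

**Remark 1.** If style did not depend on the class and class proportions were fixed, unlabeled data would involve the content laws only through $\sum_y\pi_yP^c_y$. Classes could not be identified from any number of domains.

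## 4 MODEL IDENTIFIABILITY

### 4.1 ASSUMPTIONS ON THE PRIOR

As in CFI, the true style densities belong to exponential families:
$$q_{eyi}(t)\propto h_i(t)\exp\langle\theta_{eyi},T_i(t)\rangle. \tag{3}$$
Here $h_i>0$ and $T_i:\mathbb R\to\mathbb R^k$ are smooth, and $\theta_{eyi}$ lies in the nonempty interior of the natural parameter space. Set
$$r=n\ \text{ if all }T_i\text{ are polynomial},\qquad r=kn\ \text{ otherwise}.$$
Gaussian style has $T_i(t)=(t,t^2)$ and $r=n$. "Almost every parameter" refers to Lebesgue measure on $(\pi,\theta)$.

### 4.2 IDENTIFIABILITY DEFINITION

**Definition 1 [Competitor].** A competitor is another model of the form in §3.1 whose domain laws have the same linear span as the true ones. Its ingredients carry primes. It may have any finite number of domains, and it need not satisfy (3) or any genericity condition.

**Definition 2 [Equivalence].** A competitor is equivalent to the true model if $K'=K$, $n'=n$, and the following hold after permuting classes and style coordinates:

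1. The two models have the same set of domain laws.
2. Almost surely, $u'=u$ and $s_i=\sigma_i(s_i')$ for diffeomorphisms $\sigma_i$ of $\mathbb R$.
3. Matching domains have the same joint law of $(x,y)$.

### 4.3 IDENTIFIABILITY RESULTS

**Theorem 1.** *Let the true model follow §3.1 and (3), with $K\ge2$ and $n\ge2$. Assume:*

i. *[**Nondegenerate statistics**] For each $i$, $T_{i1}(t)=t$ and $T_{i2}''\ne0$ almost everywhere.*

ii. *[**Enough hidden domains**] $M\ge r+K+1$ and $K(M-1)\ge kn$.*

iii. *[**Content and competitor size**] One of the following holds.*

- *(A) $\mu$ has a Lebesgue density on $\Delta$, and competitors satisfy $K'+n'\le K+n$.*
- *(B) $M\ge2K$. The content densities are positive, real-analytic and linearly independent on $\mathbb R^{n_c}$, and $g$ is a diffeomorphism onto a manifold $\mathcal X$. Competitors have $K'\le K$, $n'\le n$, smooth positive content densities on a Euclidean space, and diffeomorphic mixing onto $\mathcal X$.*

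*Then, for almost every parameter, every such competitor is equivalent to the true model. The exceptional set does not depend on $g$. In case (A) it does not depend on the content laws either.*

Justification. For Gaussian style, assumption ii reduces to $M\ge n+K+1$. For general statistics it reduces to $M\ge kn+K+1$. CFI requires $kn+K$ distributions labeled by both class and domain, together with a set-valued domain variability assumption that we do not use.

Case (A) allows content of any dimension whose posterior has a density. Case (B) also covers content of dimension below $K-1$.

By Proposition 1, the theorem applies to pairs. It also applies to datasets that are unknown mixtures of domains, if the mixing matrix has full column rank. Additive noise with a known, almost everywhere nonzero characteristic function can be deconvolved as in CFI. The conclusion then concerns the noiseless signal.

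**Theorem 2.** *Let $K\ge2$ and let the style be Gaussian. Let $P_y^c=\mathcal N(m_y,I)$ on $\mathbb R^{n_c}$, with $n_c\ge K$ and affinely independent means. Suppose $M\le n+K$.*

*For almost every parameter there is a measurable bijection $\zeta$ of the latent space such that $g$ and $g\circ\zeta$ give the same $P_e$ for every $e$, but give content posteriors that differ under every relabeling. If $M<n+K$, then $\zeta$ can be chosen to be a diffeomorphism.*

This content satisfies (A). Thus $n+K+1$ is the exact requirement in the Gaussian case of (A), whether the domain index is observed or only pairs are available.

## 5 PROPOSED METHOD

Assume case (A), with $M,K,n$ and the families (3) known. Fix a compact subset of the open parameter space containing the true $(\rho,\pi,\theta)$. Define
$$\psi_e(s,u)=\sqrt{\rho_e}\,\frac{(Q(s)u)_e}{\rho^\top Q(s)u}.$$
By (1) and (2), the density of $P_{\rm pair}$ relative to $\bar P\otimes\bar P$ is $\langle\psi(x),\psi(\tilde x)\rangle$. Hence $\psi$ minimizes the spectral contrastive loss of HaoChen et al. (2021),
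$$\mathcal L(\phi)=-2\,\mathbb E_{P_{\rm pair}}\langle\phi(x),\phi(\tilde x)\rangle+\mathbb E_{\bar P\otimes\bar P}\langle\phi(x),\phi(\tilde x)\rangle^2 .$$

A *candidate* $\vartheta$ consists of parameters $(\rho',\pi',\theta')$ in the compact set, an orthogonal matrix $O'$, and any measure $\mu'$ on $\Delta$ with all $\int u'_y\,d\mu'=1$. It defines a map $\psi_\vartheta$ as above and a probability law
$$\Lambda_\vartheta(ds',du')=\rho'^\top Q'(s')u'\,ds'\,\mu'(du').$$

The method has three steps, with a tolerance $\varepsilon$.

1. Train an encoder $\phi:\mathcal X\to\mathbb R^M$ with finite range on $\mathcal L$. Let $\hat\lambda$ be the empirical law of $\phi(x)$.
2. Choose a candidate and a coupling of $V\sim\hat\lambda$ with $(s',u')\sim\Lambda_\vartheta$ that minimize $\mathbb E\min\{1,\|V-O'\psi_\vartheta(s',u')\|\}$ to within $\varepsilon$.
3. Output $\hat u(x)=\mathbb E[u'\mid V=\phi(x)]$, using any point of $\Delta$ for unseen values.

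**Theorem 3.** *Assume Theorem 1(A) and a parameter outside its exceptional set. For every $\delta>0$ there is $\varepsilon>0$, independent of $g$ and $\mathcal X$, with the following property. If $\mathcal L(\phi)-\mathcal L(\psi)\le\varepsilon$ and $\hat\lambda$ is within total variation $\varepsilon$ of the law of $\phi(x)$, then, after a class permutation,*
$$\mathbb E_{\bar P}\|\hat u-u\|\le\delta .$$
*Moreover, a histogram choice of $\phi$, with tolerances tending to zero, makes this error tend to zero in probability for every injective measurable $g$.*

Every test domain is absolutely continuous with respect to $\bar P$. So in each fixed test domain, the error of $\arg\max_y\pi_y^T\hat u_y$ converges to the optimal invariant error.

## 6 RELATED WORKS

**Labeled domains.** CFI builds on Khemakhem et al. (2020) and Kong et al. (2022). Li et al. (2023) use class–domain combinations for subspace identification. Wang et al. (2023) show that more classes reduce the number of domains needed under linear mixing. The classifiers in these works are learned from class labels. Shrestha and Fu (2025) and Timilsina et al. (2026) study content–style identification from domain-indexed data, without identifying hidden classes.

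**Hidden classes.** The closest work is Roberts et al. (2022), from which we take the idea of reading classes from the geometry of the domain posterior. They assume observed domains, anchor regions and class-conditional laws that never change, so their posterior lies in one simplex. Allman et al. (2009) identify mixtures of products in known coordinates. Kivva et al. (2022) need no side information, but assume piecewise-affine mixing and a parametric mixture prior on the whole latent vector.

**Hidden domains.** Hälvä and Hyvärinen (2020) use a hidden Markov state, given which the sources are independent. Here they remain dependent given the domain. Vandermeulen and Scott (2019) identify linearly independent mixture components from triples, and jointly irreducible components from pairs. They do not decompose those components further. The pairs of von Kügelgen et al. (2021) share their content, whereas ours do not.

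## 7 DISCUSSION

**Limitations:** We identify the content posterior, not the entire content vector. The theorem excludes a null set of parameters, uses overlapping style supports, and does not cover content that determines the class exactly. Sharpness is proved for Gaussian style, and at $M=n+K$ the counterexample uses discontinuous mixing. Theorem 3 gives neither a rate nor an efficient algorithm. We report no experiments.

**Conclusion:** In a generic two-level model with enough domains, changes in the class–style relation determine the classes themselves. Unlabeled pairs from a common hidden source then suffice to recover the invariant predictor.

# Appendix

## A PROOF OF THE IDENTIFIABILITY

### A.1 PRELIMINARIES

Write $Q(s)=h(s)E(s)$, where $h=\prod_ih_i$ and
$$E_{ey}=e^{f_{ey}},\qquad f_{ey}(s)=\eta_{ey}+\sum_i\langle\theta_{eyi},T_i(s_i)\rangle .$$
Every generic property used below is unchanged when a row of $E$ is multiplied by a positive constant. We may therefore ignore the normalization of $\pi$ and let $(\eta,\theta)$ range over Euclidean space.

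Let $T(s)=(T_i(s_i))_i$. Put $\tau=s$ in the polynomial case and $\tau=T(s)$ otherwise. Each $f_{ey}$ is a polynomial in $\tau\in\mathbb R^r$. Its value and $\tau$-gradient at a given point can be prescribed freely through its parameters. Define
$$G(s,w)=[\,E,\ (\partial_{\tau_1}E)w,\dots,(\partial_{\tau_r}E)w\,],\qquad R(s)=(f_{ey}(s)-f_{1y}(s))_{e\ge2,\,y}.$$

**Definition 3.** A point $(s,w)\in\mathbb R^n\times(0,\infty)^K$ is *good* if:

- **(G1)** $G(s,w)$ has rank $K+r$, and it has a left null vector $\nu$ for which the numbers $N_{ey}=\nu_eE_{ey}w_y$, $e\ge2$, are linearly independent over $\mathbb Q$.
- **(G2)** For every $i$, $T_{i2}''(s_i)\ne0$, and the Taylor series at $s_i$ of the $MK$ functions $\exp\langle\theta_{eyi},T_i\rangle$ are algebraically independent over $\mathbb R$.

Multiplying $w$ by a positive scalar preserves goodness.

**Lemma 1.** *For almost every parameter:*

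*(a) $\mathrm{Leb}\otimes\mu$-almost every $(s,u)$ is good.*

*(b) $R(s)$ is an injective affine function of $T(s)$.*

*(c) The $K!$ sets obtained from $R(\mathbb R^n)$ by permuting classes are closed and pairwise disjoint.*

*Proof.* (a) Fix $(s,w)$ with $w>0$ and all $T''_{i2}(s_i)\ne0$. By Fubini, it suffices to show that this point is good for almost every parameter. In case (A), apply Fubini with Lebesgue measure on $\Delta$, so that the exceptional set is independent of $\mu$.

For (G1), append $M-1-K-r$ auxiliary columns to $G$. Let $\nu$ be the vector of signed maximal minors of the resulting $M\times(M-1)$ matrix. For a nonzero rational array $\ell$, the sum $\sum_{e\ge2,y}\ell_{ey}N_{ey}$ is analytic in the parameters and the auxiliary columns.

This sum is not identically zero. Choose positive rows $2,\dots,M$ of $E$, of rank $K$, with $\sum_{e\ge2,y}\ell_{ey}E_{ey}w_y\ne0$. Let row 1 be their sum. Choose the remaining columns to complete those of $E$ to a basis of $(-1,1,\dots,1)^\perp$. Then $\nu$ is a nonzero multiple of $(-1,1,\dots,1)$ and the sum is nonzero. There are countably many $\ell$, and $\nu\ne0$ forces full rank. This proves (G1).

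For (G2), a monomial in the given functions has the form $\exp\langle\theta(j),T_i\rangle$, where $\theta(j)=\sum j_{ey}\theta_{eyi}$. Take finitely many distinct monomials. Their Wronskian at $s_i$, divided by their product, is a polynomial in $\theta$. Its highest-degree part is the Vandermonde determinant of the distinct linear forms $\langle\theta(j),T_i'(s_i)\rangle$. So all these countably many Wronskians are nonzero for almost every $\theta$.

(b) The $K(M-1)\ge kn$ coefficient vectors of $R$ span $\mathbb R^{kn}$ for almost every $\theta$.

(c) The set $T(\mathbb R^n)$ is a graph, so closedness follows from (b). Suppose $R(s)$ equals a nontrivial class permutation of $R(\tilde s)$. For fixed $s\ne\tilde s$, this imposes $K(M-1)>2n$ independent linear conditions on the parameters, because each $f_{ey}$ can be prescribed at both points. For $s=\tilde s$, a moved class imposes $M-1>n$ independent conditions. In both cases the offending parameters lie in a smooth image of a manifold of smaller dimension, which is null. ∎

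For a field $\mathbb F\supset\mathbb R$, let $\Omega_{\mathbb F/\mathbb R}$ be its space of Kähler differentials. This is the $\mathbb F$-vector space generated by symbols $df$, subject to $\mathbb R$-linearity and the Leibniz rule. We use the following published result.

**Fact** (Ax, 1971; Rosenlicht, 1976). *Let $c_1,\dots,c_p\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $U_l\in\mathbb F^\times$ and $V\in\mathbb F$. If $\sum_lc_l\,dU_l/U_l+dV=0$ in $\Omega_{\mathbb F/\mathbb R}$, then every $U_l$ is algebraic over $\mathbb R$.*

The next lemma is Ax's argument, in the form we need.

**Lemma 2.** *Let $\mathbb F$ be the fraction field of a real formal power series ring in finitely many variables. For power series $f_j$, put $\omega_j=d(e^{f_j})/e^{f_j}-df_j$. Every $\mathbb F$-linear relation among the $\omega_j$ is an $\mathbb F$-combination of rational vectors $\ell$ for which $\sum_j\ell_jf_j$ is constant.*

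*Proof.* Each partial derivative $\partial$ acts on differentials by $x\,dz\mapsto(\partial x)\,dz+x\,d(\partial z)$, and this action kills every $\omega_j$. The space of relations is therefore stable under entrywise differentiation. Its reduced echelon basis is then killed by every $\partial$, so it has real entries.

Write a real relation as $\sum_lc_l\ell^{(l)}$, with integer vectors $\ell^{(l)}$ and $\mathbb Q$-independent $c_l$. By the Fact, each $\exp(\sum_j\ell^{(l)}_jf_j)$ is algebraic over $\mathbb R$, hence constant. ∎

**Lemma 3 (Separation).** *Let $a,b$ be disjoint tuples of variables. Let $s(a,b)$ and $w(a,b)$ be formal power series whose constant terms form a good point. Suppose every entry of $v=E(s)w$ is a finite sum of products $\alpha(a)\beta(b)$ of power series. Then each $s_i$ is a series in $a$ alone or in $b$ alone.*

*Proof.* Since $G$ has full column rank, the vector in (G1) extends to a formal left null vector $\nu(a,b)$ of $G$. Put $N_{ey}=\nu_eE_{ey}w_y$ and $\omega_{ey}=dE_{ey}/E_{ey}-df_{ey}$. Since $f_{ey}$ is a polynomial in $\tau$,
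$$dv_e=\sum_yE_{ey}w_y\,\omega_{ey}+(E\,dw)_e+\sum_j((\partial_{\tau_j}E)w)_e\,d\tau_j .$$
Multiplying by $\nu$ gives
$$\nu^\top dv=\sum_{e,y}N_{ey}\,\omega_{ey}. \tag{4}$$

Take independent copies $a^1,\dots,a^L,b^1,\dots,b^L$ of the variables, and work in the field of all of them. A superscript $pq$ denotes substitution of $(a^p,b^q)$. If $t$ products occur in $v$, all entries of all $dv^{pq}$ lie in the span of $2tL$ differentials. Choose $L>2t$. Then the $L^2$ copies of (4) are linearly dependent:
$$\sum_{p,q}\lambda_{pq}\sum_{e,y}N^{pq}_{ey}\,\omega^{pq}_{ey}=0,\qquad\text{with some }\lambda_{pq}\ne0 .$$

Let $\Gamma$ be the space of rational $M\times K$ arrays $\ell$ for which all mixed derivatives $\partial_a\partial_b\sum\ell_{ey}f_{ey}(s)$ vanish. Suppose a rational combination $\sum_{p,q,e,y}\ell^{pq}_{ey}f^{pq}_{ey}$ is constant. Differentiating in one variable of $a^p$ and one of $b^q$ shows that each block $\ell^{pq}$ belongs to $\Gamma$. By Lemma 2, some $N^{pq}$ lies in the $\mathbb F$-span of $\Gamma$.

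Hence every rational linear form vanishing on $\Gamma$ vanishes on the constant term $N(0)$. The columns of $N(0)$ sum to zero, and by (G1) these sums generate all its rational relations. So $\Gamma$ contains every rational array with zero column sums.

It follows that $\partial_a\partial_bR(s)=0$, and then $\partial_a\partial_bT(s)=0$ by Lemma 1(b). The first two statistics give
$$\partial_a\partial_bs_i=0,\qquad T_{i2}''(s_i)\,\partial_as_i\,\partial_bs_i=0$$
for every choice of one variable from each tuple. The series $T''_{i2}(s_i)$ is a unit and the ring has no zero divisors. The claim follows. ∎

**Lemma 4 (Vertices).** *Let $a,b$ be single variables and $M>K$. Let $X_{ey}\in\mathbb R[[a]]$ and $Y_{ey}\in\mathbb R[[b]]$ be two families, each algebraically independent over $\mathbb R$, and put $E_{ey}=X_{ey}Y_{ey}$. Let $C\in GL_M(\mathbb R)$ and $w\in\mathbb R[[a,b]]^K$. Suppose $v=CEw$ has nonzero entries of the form $v_l=\alpha_l(a)\beta_l(b)$. Then $w$, and each row of $C$, has exactly one nonzero entry.*

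*Proof.* The fields $\mathbb F_1=\mathbb R((a))$ and $\mathbb F_2=\mathbb R((b))$ are linearly disjoint over $\mathbb R$ in $\mathbb F=\operatorname{Frac}\mathbb R[[a,b]]$. In particular, the $E_{ey}$ are algebraically independent over $\mathbb F_1$.

Delete the columns with $w_y=0$ and number the others $1,\dots,p$. All maximal minors of $E$ are nonzero and $M>p$. So there is $\nu\in\mathbb F^M$ with $\nu^\top E=0$ and no zero entry. The elements $t_l=(\nu^\top C^{-1})_lv_l$ sum to zero.

Fix $(e,y)$. There is an $\mathbb R$-derivation $\partial$ of $\mathbb F_1$ with $\partial X_{ey}=X_{ey}$ that kills the other $X$'s. Extend it to $\mathbb F$ so that it kills $\mathbb F_2$. Applying it to $C^{-1}v=Ew$ and multiplying by $\nu$ gives
$$N_{ey}:=\nu_eE_{ey}w_y=\sum_lt_l\,\frac{\partial\alpha_l}{\alpha_l}.$$
Thus all $N_{ey}$ lie in an $\mathbb F_1$-vector space of dimension at most $M-1$. Their ratios generate a field of transcendence degree at most $M-2$ over $\mathbb F_1$. That field contains the $(M-1)(p-1)$ algebraically independent elements
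$$\frac{N_{ey}N_{11}}{N_{e1}N_{1y}}=\frac{E_{ey}E_{11}}{E_{e1}E_{1y}},\qquad e,y\ge2 .$$
Therefore $p=1$.

Drop the class index. For distinct rows $l,l'$, put $\alpha=\alpha_l/\alpha_{l'}$ and $\beta=\beta_l/\beta_{l'}$. Then
$$\sum_eC_{le}X_eY_e=\sum_eC_{l'e}(\alpha X_e)(\beta Y_e).$$
Linear disjointness gives
$$\operatorname{span}_{\mathbb R}\{X_e:C_{le}\ne0\}=\alpha\operatorname{span}_{\mathbb R}\{X_e:C_{l'e}\ne0\}.$$
If row $l'$ had two nonzero entries, $\alpha$ would turn two different indeterminates into linear forms. By unique factorization, $\alpha$ would be constant, and likewise $\beta$. The two rows would then be proportional, contradicting invertibility. ∎

### A.2 PROOF OF THEOREM 1

Fix a parameter satisfying Lemma 1. In case (A), the proof uses the mixing functions only through (2).

**[Step 1.] Reduction to a pointwise identity.** In either case the support of $\mu$ spans $\mathbb R^K$. A relation $\sum\lambda_eP_e=0$ thus implies $\lambda^\top E\equiv0$, and (G2) gives $\lambda=0$. So the $P_e$ are linearly independent.

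Every competitor domain belongs to a basis of the common span consisting of competitor domains. It suffices to treat each such basis. The resulting class permutations agree, because the coordinates of $u$ are distinct functions.

We may therefore assume $P'=CP$ with $C\in GL_M(\mathbb R)$. The measures $m$ and $m'$ in (2) are then equivalent. With $B=C^{-1}$ and $J=dm/dm'>0$,
$$BQ'(s')u'=J\,Q(s)u\quad\text{almost everywhere}. \tag{5}$$

**[Step 2.] Style is a function of competitor style.** We claim that at almost every $x$, with base values $(s_0,u_0,s'_0,u'_0)$, there is a formal identity
$$BQ'(s')=E(s(s'))A(s'), \tag{6}$$
where $s(s_0')=s_0$ and the linear part of $s(\cdot)$ has rank $n$. Smooth functions are replaced here by their Taylor series. We may assume that $(s_0,u_0)$ is good.

*Case (A).* Let $[v]=v/\sum_ev_e$ and $d=n+K-1$. Consider
$$\Phi(s,u)=[E(s)u],\qquad\Phi'(s',u')=[BQ'(s')u'],$$
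where $u'$ ranges over the affine hull of its simplex and $\Phi'$ is defined where its denominator is positive. By (5), the two values agree almost everywhere.

By (G1), $\Phi$ is an immersion almost everywhere. Since $\mu$ has a density, the common value almost surely avoids any given set of zero $d$-dimensional Hausdorff measure. The domain of $\Phi'$ has dimension at most $d$. By the area formula, the points where its rank is below $d$ have such a null image. So its domain has dimension $d$, and it is almost surely an immersion at $(s',u')$.

Cover the two immersion sets by countably many open sets $U,U'$ on which the maps are embeddings. For each pair, almost every point of
$$\{z'\in U':\Phi'(z')\in\Phi(U)\}$$
is a density point of that set, and the other points have null image. We may thus assume that $(s_0',u_0')$ is such a density point, with $(s_0,u_0)\in U$.

Choose coordinates that flatten $\Phi(U)$. The normal components of $\Phi'$ vanish on a set of density one, so their Taylor series vanish. The tangential components give an invertible formal map $(s',u')\mapsto(s,u)$. Restoring the scalar factor, we obtain
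$$BQ'(s')u'=E(s(s',u'))\,w(s',u').$$

Fix $s'=s_0'$ and substitute $u'=u_0'+a+b$, where $a,b$ range over the directions of the simplex. The left side is affine in $a+b$. By Lemma 3, each $s_i(s_0',u_0'+a+b)$ depends on only one tuple, so it is constant.

Now apply Lemma 3 to the tuples $s'$ and $u'$. A component depending on $u'$ alone is constant by the previous paragraph. Hence $s=s(s')$, with rank $n$. The affine hull of the simplex spans $\mathbb R^{K'}$, so comparing constant and linear coefficients in $u'$ gives (6).

*Case (B).* Let $p,p'$ be the vectors of content densities. Changing variables through $g^{-1}\circ g'$ gives
$$BQ'(s')p'(c')=E(s)w,$$
where $w$ is $p(c)$ times a smooth positive scalar. By Lemma 3, each $s_i$ depends formally on $c'$ alone or on $s'$ alone.

Suppose $s_i$ depends on $c'$. Since $s$ is a submersion, there is a formal curve with $s'$ fixed along which $s_i=s_{0i}+t$ and the other style coordinates are constant. Along it, the entries of $E$ are algebraically independent by (G2). As $M\ge K+K'$, the column space of $E$ meets that of the real matrix $BQ'(s_0')$ only in zero. Both contain $Ew\ne0$, a contradiction.

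So $s=s(s')$ and $n'=n$. At $s'=s_0'$, the map $c'\mapsto c$ is then formally invertible. Analyticity and linear independence of the $p_y$ make the $K$ series $w_y(c',s'_0)$ linearly independent. Selecting $K$ suitable Taylor coefficients in $c'$ gives
$$BQ'(s')U=E(s(s'))W(s'),$$
with $U$ a real $K'\times K$ matrix and $W(s_0')$ invertible. Thus $U$ has rank $K$. Since $K'\le K$, it is invertible, and (6) follows.

**[Step 3.] Domains and classes at a point.** By (5) and (6), $A(s_0')u_0'$ is a positive multiple of $u_0$. Multiply (6) by $u_0'$ and apply Lemma 3 to one coordinate of $s'$ against all the others. Each $s_i$ depends on exactly one coordinate of $s'$. Since $s(\cdot)$ has rank $n$, these coordinates are distinct and the corresponding derivatives are nonzero.

Freeze all coordinates except those governing $s_1$ and $s_2$. Use $a=s_1-s_{01}$ and $b=s_2-s_{02}$ as variables. By (G2) and the product form of $Q'$, Lemma 4 applies to every column of $Q'=CEA$.

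Each row of $C$ therefore has one nonzero entry. Its rows sum to one because all domain laws are probability measures. So $C$ is a permutation matrix, and we relabel domains to make $C=I$.

Also, each column of $Q'(s_0')$ is proportional to a column of $E(s_0)$. All $K$ columns must occur, by (5), since $u_0>0$ and $E(s_0)$ has rank $K$. Thus $K'\ge K$. We already have $n'\ge n$, so the size restriction gives $K'=K$ and $n'=n$. The columns are matched by a permutation, which so far may depend on $x$.

**[Step 4.] A global matching.** Put $R'(s')=(\log(Q'_{ey}/Q'_{1y}))_{e\ge2,y}$. For almost every $s'$, it lies in the union of the closed disjoint sets of Lemma 1(c). By continuity this holds for every $s'$, and by connectedness only one set occurs.

After relabeling classes, Lemma 1(b) gives $R'=R\circ\sigma$ for a smooth map $\sigma$, with $s=\sigma(s')$ almost surely. Moreover, $T\circ\sigma$ is an affine function of $R'$, so it is a sum of univariate functions. Hence $\sigma_i=\sum_j\sigma_{ij}(s_j')$ and
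$$T_{i2}''(\sigma_i)\,\dot\sigma_{ij}\,\dot\sigma_{il}=0\qquad(j\ne l).$$
If two summands were nonconstant, $T_{i2}''$ would vanish on an interval. So each $\sigma_i$ uses at most one coordinate. Since $s$ has a density, each uses exactly one, and these coordinates are distinct. Reorder them so that $s_i=\sigma_i(s'_i)$.

Under $P_1=P_1'$, both $s_i$ and $s_i'$ have continuous positive densities. A critical point of $\sigma_i$ would put mass of order at least $t$ in an interval of length $O(t^2)$, which is impossible. Positivity also forces surjectivity. Thus $\sigma_i$ is a diffeomorphism.

**[Step 5.] The invariant predictor.** Reparametrize the competitor so that $s'=s$. Then $Q'_{ey}(s)=\kappa_y(s)Q_{ey}(s)$ for some functions $\kappa_y$.

The style marginals in each domain agree. Since $\int u_y\,d\mu=\int u_y'\,d\mu'=1$, this says $Q(s)(\kappa(s)-\mathbf 1)=0$. The matrix $Q$ has rank $K$ almost everywhere, so $Q'=Q$.

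Equation (5) now gives $u'=Ju$. Both vectors sum to one, so $J=1$ and $u'=u$. The joint laws $Q_{ey}u_y\,dm$ agree as well. ∎

## B PROOF OF THEOREM 2

The content can be given smooth coordinates consisting of $u$, a variable $\xi$ uniform on $(0,1)$, and possibly further variables. Here $\xi$ and the further variables are independent of each other and of $(u,s,y,e)$. The vector $u$ has a smooth positive density on the open simplex.

Put $\Psi(s,w)=E(s)w$ and $\Phi(s,u)=[E(s)u]$. Relative to the sum of the latent domain laws, domain $e$ has density $\Phi_e$. It suffices to construct a map that preserves this sum and $\Phi$, changes $u$ on a set of positive measure, and is the identity on another such set. The last property rules out a class permutation.

**The case $M<n+K$.** At a fixed point, the entries of $D\Psi$ can be varied freely through the parameters. So $(\Psi,\log(w_1/w_2))$ has rank $M+1$ there for almost every parameter. By homogeneity, $(\Phi,a)$ has rank $M$, where $a=\log(u_1/u_2)$.

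The latent dimension exceeds $M$, so we can complete these functions to local coordinates $(\Phi,a,b,\dots)$. Replacing $b$ by an integral of the density makes the summed law Lebesgue measure. Rotate the $(a,b)$-plane by an angle that is a compactly supported smooth function of the squared radius and the other coordinates, as in Hyvärinen and Pajunen (1999). This is the required diffeomorphism.

**The case $M=n+K$.** We show that $\Phi$ covers an open set twice.

**[Step 1.] The Jacobian changes sign.** Take $w=\mathbf 1$ and $s=(t,0,\dots,0)$. Expanding the determinant by rows gives
$$\det D\Psi=\sum_{\gamma:\{1,\dots,M\}\to\{1,\dots,K\}}D_\gamma(t)\prod_eE_{e\gamma(e)}.$$
Here $D_\gamma$ is the determinant with rows $(\nabla f_{e\gamma(e)},\mathbf e_{\gamma(e)})$, where $\mathbf e_y$ is the $y$th unit vector.

Each $D_\gamma$ is affine in $t$ and vanishes unless $\gamma$ is onto. If $\gamma$ is onto, its slope is a nonzero polynomial in $\theta$. For almost every $\theta$, these slopes are nonzero and the exponents of the products have distinct $t^2$ coefficients. The same term then dominates as $t\to+\infty$ and as $t\to-\infty$, with opposite signs.

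**[Step 2.] Most fibres are finite.** Each $f_{ey}$ can be prescribed independently at three distinct styles, since $|s|^2$ is strictly convex. By parametric transversality, for almost every parameter:

1. $E(s)$ always has rank $K$, because rank deficiency has codimension $n+1$.
2. Triples of points with distinct styles and equal $\Psi$ form a set of dimension at most $3M-2M=M$.
3. Pairs $(s,w),(\tilde s,\lambda w)$ with $s\ne\tilde s$ and equal $\Psi$ form a set of dimension at most $n+1<M$.

The real exponential field is o-minimal (Wilkie, 1996). For its definable sets, infinite sets have positive dimension, dimensions add along fibres, and closure preserves dimension (van den Dries, 1998).

Let $Z$ be the set of points whose $\Psi$-fibre is infinite. Items 1 and 2 give $\dim Z+2\le M$. The complement of $\bar Z$ in $\mathbb R^n\times(0,\infty)^K$ is therefore connected.

**[Step 3.] Two sheets.** The Jacobian determinant is analytic and takes both signs. By connectedness, some $z_0\notin\bar Z$ is a limit of points of each sign. It is isolated in its fibre, so on a small ball around it the degree of $\Psi$ is defined and constant for values near $\Psi(z_0)$.

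Among these values, an open set has a positively oriented preimage and an open set has a negatively oriented one. In at least one of these sets, every regular value must have a second preimage. By Sard's theorem and items 1 and 3, some regular value has two preimages with nonproportional $w$.

By homogeneity, $\Phi$ maps two small open sets $U_1,U_2$, with disjoint ranges of $u$, diffeomorphically onto one open set.

**[Step 4.] Exchanging the sheets.** Push the summed law forward from $U_j$ by $\Phi$, and call its density $p_j$. After shrinking the sets, both densities exceed some $\epsilon>0$. Exchange the two regions
$$\{(s,u)\in U_j,\ \xi<\epsilon/p_j(\Phi)\},\qquad j=1,2,$$
keeping $\Phi$, $\xi p_j(\Phi)$ and the further coordinates fixed. Use the identity elsewhere. This map preserves the summed law and $\Phi$, and changes $u$ on both regions. ∎

## C PROOF OF THEOREM 3

**[Step 1.] The encoder approximates $\psi$.** Let $S_\phi,S_\psi$ be the positive operators on $L^2(\bar P)$ with kernels $\langle\phi(x),\phi(\tilde x)\rangle$ and $\langle\psi(x),\psi(\tilde x)\rangle$. Each has rank at most $M$, and the excess loss is $\|S_\phi-S_\psi\|_{\rm HS}^2$.

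The Powers–Størmer inequality states that $\|\sqrt S-\sqrt{S'}\|_{\rm HS}^2\le\|S-S'\|_1$ for positive trace-class operators. Hence, minimizing over orthogonal $O$,
$$\min_O\mathbb E\|\phi-O\psi\|^2=\operatorname{tr}S_\phi+\operatorname{tr}S_\psi-2\big\|\sqrt{S_\phi}\sqrt{S_\psi}\big\|_1\le\|S_\phi-S_\psi\|_1\le\sqrt{2M\varepsilon}. \tag{7}$$

**[Step 2.] Compactness.** Suppose the first claim fails along a sequence $\varepsilon_j\to0$, with possibly different mixing functions. Let $O_j$ attain the minimum in (7). The true model with rotation $O_j$ has coupling cost tending to zero, so the chosen candidates $\vartheta_j$ do too.

Draw $x\sim\bar P$. Then draw $(s',u')$ from the chosen coupling conditional on $V=\phi_j(x)$, setting $s'=0$ and $u'=\hat u_j(x)$ at unseen values. The law of $(\phi_j(x),s',u')$ is within total variation $\varepsilon_j$ of that coupling.

The candidate set is compact when $\mu'$ carries the weak topology. The law $\Lambda_\vartheta$ is weakly continuous in $\vartheta$, and $\psi_\vartheta(s',u')$ is jointly continuous. Along a subsequence, $\vartheta_j\to\vartheta$, $O_j\to O$, and the law of $(s,u,s',u')$ converges weakly to a law $\mathbb P$. Its marginals are the true latent law and $\Lambda_\vartheta$, and
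$$O\psi(s,u)=O'\psi_\vartheta(s',u')\quad\mathbb P\text{-almost surely}.$$

On this limit space, the measures $\rho_e^{-1/2}\psi_e\,d\mathbb P$ and $\rho_e'^{-1/2}\psi_{\vartheta,e}\,d\mathbb P$ satisfy (2) for the two models. They are related by an invertible real matrix. The proof of Theorem 1(A) therefore gives $u'=u$ almost surely, after one permutation.

Thus $\mathbb E\|u'-u\|\to0$ along the subsequence. Since $\hat u_j(x)=\mathbb E[u'\mid x]$, Jensen's inequality gives a contradiction.

**[Step 3.] Consistency.** The compact parameter set gives a known bound on $\|\psi\|$. Take refining finite partitions that generate the Borel sets of $\mathcal X$. With $N$ pairs, use a partition with $J_N$ cells, advancing through the sequence slowly enough that $J_N^2/N\to0$. Minimize the empirical contrastive loss over step functions obeying the bound.

The empirical cell and cell-pair frequencies converge in total variation, in probability. So the empirical loss converges uniformly over these functions. The conditional expectations of $\psi$ on the partitions obey the same bound and converge to $\psi$ in $L^2$. Hence the excess loss tends to zero in probability, and the first claim applies. ∎
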